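# Almost Every Intersection of k ≥ 3 Half Spaces Is Fixed-Parameter Learnable for Non-Malicious Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Baum's non-malicious protocol, the distribution $D$ of examples on the unit sphere of $\Re^n$ is arbitrary, but the target is rotated at random. Fix $k\ge3$ and an intersection of $k$ half spaces, with thresholds of order $n^{-1/2}$. We show that, for almost every choice of angles and thresholds, an algorithm running in time $O(n^C)$ has expected error tending to zero as $n\to\infty$, uniformly over all $D$. Here $C$ is an absolute constant. Thus accuracy $\epsilon$ costs time $F\cdot n^C$, with $F$ independent of $n$ and $D$. Nothing is assumed about the covariance, symmetry, density or margin of $D$. We give no bound on $F$, and the proof does not cover $k=2$ or symmetric configurations of the normals.

## §1: Introduction

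[Baum, 1990a] proposed weakening the protocol of [Valiant, 1984] by forbidding communication between the adversary who picks the target and the adversary who picks the distribution. He formalized this by rotating the target at random, and showed that the Perceptron algorithm then learns a half space quickly. One half space, however, can be learned by linear programming in any case. The real test of the proposal is whether it helps with networks.

The simplest network is an AND of $k$ threshold units. In Valiant's protocol the best known time for it is $2^{\sqrt n(\log n)^{O(k)}}$ [Alman et al., 2026], or $2^{O(\sqrt n)}$ for $k=2$ [Lu, 2026]. The polynomial algorithms restrict $D$, for example to be symmetric [Baum, 1990b], uniform [Blum and Kannan, 1997] or log-concave [Vempala, 2010]. See also [Bruna et al., 2023] and [Diakonikolas et al., 2026]. For arbitrary $D$, Baum's averaging argument and the polynomial approximations of [Klivans et al., 2008] give time $n^{\mathrm{poly}(1/\epsilon)}$. We know of no published bound for arbitrary $D$ whose exponent stays bounded as $\epsilon\to0$. We prove such a bound for almost every intersection of a fixed number $k\ge3$ of half spaces.

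There are two difficulties. Examples may share large components, so that averages over them are far from Gaussian. Also, some coordinates may be polynomials in others, on an unbounded number of scales, so that regression confuses linear with nonlinear effects. Section 2 states the result. Section 3 removes the first difficulty. Section 4 removes the second by sweeping through the spectrum of $D$, and Section 5 shows how to start the sweep.

Several ideas are borrowed. The near normality and near linearity of random projections go back to [Diaconis and Freedman, 1984] and [Hall and Li, 1993]. Learning one direction from another is the staircase idea; see [Troiani et al., 2024]. Generic thresholds are exploited in [Cornacchia et al., 2025]. The correction in Section 5 is a form of Neyman orthogonalization [Chernozhukov et al., 2018], and the error count in Section 4 follows [Yudovich, 1963].

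## §2: Non-Malicious Learning of Intersections

A *shape* is a set $K=\{s\in\Re^k: a_i\cdot s\ge\theta_i,\ i=1,\dots,k\}$, with unit normals $a_i$. Let $g$ be its indicator. The target is $g(\sqrt n\,Ux)$, where $U$ is a uniformly random $k\times n$ matrix with orthonormal rows. The distribution $D$ on the unit sphere may depend on $K$ but not on $U$. The learner knows only $k$ and $n$. We count real arithmetic operations and treat symmetric eigenproblems as solved exactly.

**Theorem 1:** There are an absolute constant $C$ and an algorithm with the following property. For fixed $k\ge3$, it calls $n^{40}$ examples and classifies a new point in time $O(n^C)$. For Lebesgue almost every shape $K$,
$$\lim_{n\to\infty}\ \sup_D\ \Pr[\text{the new point is misclassified}]=0 .$$

**Corollary 2:** For $k\ge3$ and almost every $K$, the target can be learned to accuracy $\epsilon$ with confidence $1-\delta$, for every $D$, in time $F(K,\epsilon,\delta)\,n^C$.

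*Proof:* For $n\ge n_0(K,\epsilon,\delta)$ use Markov's inequality. For smaller $n$, find a consistent intersection by exhaustive search. **Q.E.D.**

**Remarks:** (1) We do not show that $F$ is polynomial in $\epsilon^{-1}$ and $\delta^{-1}$, as Baum's definition in its full strength would require. (2) The null set of excluded shapes contains those with orthogonal normals.

We now identify that null set. Let $\psi_v(\sigma)=\mathbb E\,g(\sigma+\sqrt v\,\xi)$, with $\xi$ standard normal. Put $F_0=\psi_v$ and $F_{j+1}=\nabla\psi_v\cdot\nabla F_j$, and let $H$ be the Hessian of $\psi_v$. Call $\sigma$ *$v$-regular* if both
$$\nabla F_0,\dots,\nabla F_{k-1}\qquad\text{and}\qquad \nabla\psi_v,\ H\nabla\psi_v,\ \dots,\ H^{k-1}\nabla\psi_v$$
are bases of $\Re^k$ at $\sigma$.

**Lemma 3:** For $k\ge3$ and almost every $K$, the normals are independent, no nontrivial permutation preserves their Gram matrix, and $0$ is 1-regular.

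*Proof:* For $k\ge3$, distinct inner products rule out permutations. The two determinants are analytic in $(a,\theta)$ where the normals are independent, and a reflection exchanges the two components of that set. Since moving $\sigma$ is the same as moving $\theta$, one regular point of one shape suffices.

Take orthonormal $a_i$, so that $\psi_1=\prod\Phi(\sigma_i-\theta_i)$. Put $\sigma_i-\theta_i=M+r_i/M$. As $M\to\infty$, the function $(\psi_1-1)/\Phi(-M)$ tends to $-\sum e^{-r_i}$, with all derivatives. These rescalings preserve regularity. For the limit, both determinants are nonzero multiples of the Vandermonde determinant of the $e^{-r_i}$. **Q.E.D.**

Fix such a $K$. The points that are not $v$-regular form a closed null set, and changing $v$ dilates this set about the apex of $K$. We use the following conventions.

*Gaussian weights.* Write $U=(WW^T)^{-1/2}W$, with $W$ standard Gaussian. Since $WW^T/n\to I$, the labels agree with $g(Wx)$ except on a fraction $o(1)$ of the points. All our procedures tolerate such errors. For random quantities, $o(1)$ is meant in probability.

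*A fixed sample.* Append the new point to the examples, obtaining a multiset $X$. Erase each other label with probability $1/\log n$, and record missing labels as 0. A *table* consists of at most $n^{37}$ disjoint pieces of $X$, with an intersection of $k$ half spaces on each; other points get label 0. Our pieces come from a list of polynomial size computed without labels. Tables therefore give $\exp(O(n^{38}\log n))$ labelings of $X$. By Hoeffding's inequality, each has the same error rate on the erased points as on $X$, up to $o(1)$. By exchangeability, it is enough to find, for every fixed $X$, a table with expected error $o(1)$ on $X$.

*Parameters.* Our procedures use constants, Lipschitz functions of boundedly many variables, and slowly growing integers, which may depend on $K$ and $X$. Sufficiently close approximations to these fit in $\log n$ bits. The learner tries all such strings, with a fixed polynomial time limit, and keeps the result that best fits the labels. It does this once globally and once within each piece. So we need only show that good parameters exist. Since a failure of uniformity would give a sequence of bad instances, we may pass to subsequences freely.

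*Fields.* A *field* $f$ is a function from a finite set to a Hilbert space. The set carries uniform measure, which we call *mass*. The *energy* $\|f\|^2$ is the average of $|f(x)|^2$, and $\|f\|_S=\|1_Sf\|$. The *rank* of $f$ is the dimension of the span of its coordinate functions. Its *spectrum* is that of its second moment operator, and $\Lambda(f)$ is the top eigenvalue. If $P$ is an orthogonal projection of rank $r$ on scalar functions, applied coordinatewise, then
$$\|Pf\|^2\le r\Lambda(f),\qquad \|Pf\|^2\le\big(r\cdot\mathrm{avg}_{x,x'}\langle f(x),f(x')\rangle^2\big)^{1/2}.\tag{1}$$

*Concentration.* A function of the field $Wf$ that is $O(1)$-Lipschitz for $\|\cdot\|$ is $O(\sqrt{\Lambda(f)})$-Lipschitz in $W$. Hence its variance is $O(\Lambda(f))$. If $\Lambda(f)\to0$, then any $\exp(o(1/\Lambda(f)))$ such functions are simultaneously within $o(1)$ of their means [Ledoux, 2001]. We apply this to Lipschitz functions of the labels, by first approximating $g$ in Gaussian $L^2$ by Lipschitz functions.

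## §3: Removing the Shared Components

Call a field $z$ *light* if, for some $\gamma=o(1)$ and every unit vector $u$, the set where $|\langle u,z(x)\rangle|>\gamma$ has mass at most $n^{-8}$. The next two sections prove the following.

**Proposition 4:** Let $V\subset\Re^n$ be a subspace not depending on $W$. Write $x=c+z$, with $c\in V$ and $z\perp V$. Suppose that $z$ is light, and that the learner knows the field $Wc$ up to error $o(1)$. Then it can find a table with at most $n^2$ pieces and error $o(1)$.

Here we deduce Theorem 1. We need two operations on unlabeled data.

*Removing caps of a field $z$ at level $\alpha\le1/16$.* Ignore points with $|z|>\alpha^{-1/4}$. While there is an $x_0$ such that the unused points with $\langle z(x),z(x_0)\rangle>\alpha|z(x_0)|$ have mass at least $n^{-10}$, make those points a cell.

For a unit vector $u$, let $S$ be the set of leftover points with $\langle u,z\rangle>\alpha^{1/4}$. The mean of $z$ on $S$ has length at least $\alpha^{1/4}$. So for some $x_0\in S$ the average over $S$ of $\langle z(x),z(x_0)\rangle/|z(x_0)|$ is at least $2\alpha$, and the cap of $x_0$ contains a fraction $\alpha^{5/4}$ of $S$. Thus $S$ has mass at most $\alpha^{-5/4}n^{-10}$. If $\alpha\to0$ slowly, $z$ is light on the leftover set, provided that set has mass at least $1/n$.

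*Slicing a partition.* Cut every cell into slabs of width $1/l$, normal to the top eigenvector of its covariance. This lowers its variance by at least the top eigenvalue minus $l^{-2}$. So within $l$ repetitions the average top eigenvalue is at most $2/l$. We let $l\to\infty$ slowly, which multiplies the number of cells by $n^{o(1)}$.

**Lemma 5:** Let $p_0\sim N(0,v_0I)$ in $\Re^k$, and let $p_j-p_{j-1}\sim N(0,v_jI)$ be independent steps, with $v_1,v_2,v_3>0$. Starting from $g(p_3)$, we can approximate $p_0$ arbitrarily well in $L^2$ by finitely many Lipschitz maps and conditional expectations given $p_2$, then $p_1$, then $p_0$.

*Proof:* Call a variable *available* if it can be so approximated. A square integrable function of countably many available variables is available. We may assume $v_0>0$.

First, $\psi_{v_3}(p_2)$ is available. Hence so is the probability, given $p_1$, that $\psi_{v_3}(p_2)\le e^{-M^2/2v_3}$. Let $d$ be the signed distance to $K$, negative inside. Where $d\ge1$,
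$$\mathrm{const}\cdot d^{-k}e^{-d^2/2v}\le\psi_v\le e^{-d^2/2v}.$$
The lower bound comes from the part of $K$ within $1/d$ of the nearest point. So our event lies between $\{d(p_2)\ge M\}$ and $\{d(p_2)\ge M-o(1)\}$ as $M\to\infty$. Since $d$ is a supremum of affine functions with unit gradient, the logarithm of its probability is $-(M-d(p_1))^2/2v_2+o(M)$. Thus $d(p_1)$ is available.

Inside $K$ we have $-d=\min_i\ell_i$, where $\ell_i(\sigma)=a_i\cdot\sigma-\theta_i$. So
$$Q(t)=\Pr[\ell_i(p_1)\ge-t\text{ for all }i\mid p_0]$$
is available for $t\le0$, and by analyticity for all $t$. As $t\to\infty$, inclusion-exclusion gives, for some $b>0$,
$$1-Q(t)=\sum_i\Phi\big(-(t+\ell_i(p_0))/\sqrt{v_1}\big)+O\big(e^{-(1+b)t^2/2v_1}\big).$$
This determines the numbers $\ell_i(p_0)$ up to order: read off the smallest, subtract its term, and repeat. Finally, $Q(0)$ is the distribution function of $N(0,v_1\mathrm{Gram})$ at $\ell(p_0)$. No nontrivial permutation preserves this analytic function. So almost surely only one order fits. **Q.E.D.**

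Now take a partition $\mathcal Q$ with at most $n^{10}+1$ cells. Perform three rounds, $j=0,1,2$. In round $j$, slice the current cells, and let $c_j(x)$ be the mean of the cell containing $x$. Then remove caps of $x-c_j$ at level $\alpha$ within each cell. Set the leftover points aside and continue with the caps. Let $\mu$ be the total mass set aside.

**Lemma 6:** For fixed $\alpha$, the learner can estimate the field of $\mathcal Q$-cell means of $Wx$ with root mean square error at most $\sqrt{k\mu}+o(1)$.

*Proof:* Put $c_3=x$ and $p_j=Wc_j$. At points not set aside, each $|c_{j+1}-c_j|\ge\alpha$. Consider a class of such points, of nonvanishing mass, on which the squared lengths of $c_0$ and of the three steps are within $\tau$ of fixed numbers $v_0,\dots,v_3$.

Within this class and a cell of round $j$, the step $c_{j+1}-c_j$ has $\Lambda=o(1)$ on average, by slicing and Jensen's inequality. In particular it is nearly orthogonal to $c_j$. Condition on $Wc_j$ and apply concentration. For Lipschitz $\phi$, the average of $\phi(p_{j+1})$ over the class within the cell is its Gaussian conditional expectation given $p_j$, up to $O(\tau)+o(1)$.

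So the procedure of Lemma 5, with these averages, recovers $p_0$ to any prescribed accuracy once $\tau$ is small. By compactness finitely many classes suffice. Estimate $p_0$ by 0 on the points set aside, and average over the cells of $\mathcal Q$. **Q.E.D.**

**Lemma 7:** Let $c$ be a field in $\Re^n$ not depending on $W$, and suppose $Wc$ is known up to $o(1)$. Then there is a subspace $V$, computed without labels, such that $\|c-\Pi_Vc\|=o(1)$ and $W\Pi_Vx$ is known up to $o(1)$.

*Proof:* Let $V_i$ be the eigenspace of $c$ for eigenvalues in $(2^{-i-1},2^{-i}]$. Let $U_i$ be the eigenspace of $x$ for eigenvalues above $2^{-i}$. Put $V=\bigoplus_i(V_i\cap U_{i-h}^\perp)$. The energy of $c$ outside $V$ is at most $\sum_i2^{-i}\dim U_{i-h}\le2^{1-h}$.

Least squares recovers $W$ on $V_i$ with error at most $2^{(i+1)/2}e_i$, where $\sum e_i^2=o(1)$. Project this estimate on $V$. Its error, applied to the part of $x$ with eigenvalues in $(2^{-l-1},2^{-l}]$, has norm at most $\sum_{i\le l+h}2^{(i+1-l)/2}e_i$. By Young's inequality the squares of these norms sum to $O(2^h\sum e_i^2)$. Let $h\to\infty$ slowly. **Q.E.D.**

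*Proof of Theorem 1:* It suffices to learn, along a subsequence, a subset of nonvanishing mass that is chosen independently of $W$. Indeed, for each $\epsilon$ there is then a $b>0$ such that, for large $n$, every set has such a subset of relative mass $b$ learned with expected error $\epsilon$. Boundedly many repetitions cover all but mass $\epsilon$.

Fix $\beta>0$ and start with $z=x$. Remove caps of $z$ at level $\beta$. If they have total mass at most $\beta$, stop. Otherwise let $\mathcal Q$ consist of the caps and their complement, subtract from $z$ its cell means, and repeat. Each subtraction lowers the energy by $\beta^3$, so boundedly many partitions occur. Apply the three rounds above to each. There are two cases.

Suppose that for some $\beta$ and one of its partitions, the limiting value of $\mu$ does not tend to 0 with $\alpha$. Let $\alpha\to0$ slowly through suitable values. Then nonvanishing mass is covered by $n^{30+o(1)}$ leftover sets, on each of which $x$ is a constant vector plus a light field. On each set apply Proposition 4, with $V$ spanned by that vector. Its image under $W$ is simply guessed.

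Otherwise Lemma 6 gives the cell means of $Wx$ up to $o(1)$ for all these partitions. Put $c=x-z$. Each subtraction adds to $Wc$ the cell means of $Wx-Wc$, so $Wc$ is known up to $o(1)$. This remains true if $\beta\to0$ slowly, and then the final $z$ is light outside mass $o(1)$. With $V$ from Lemma 7, $\Pi_{V^\perp}x=\Pi_{V^\perp}z+o(1)$ is also light outside mass $o(1)$. Proposition 4 applies. **Q.E.D.**

## §4: Sweeping Through the Spectrum

We now prove Proposition 4. The following lemma is proved in Appendix A.

**Lemma 8:** All but mass $o(1)$ can be split, without labels, into pieces of mass at least $n^{-2}$ with the following properties. On each piece, after deleting eigendirections of total energy $o(1)$, the spectra of $c$ and $z$ lie in bands $[\Lambda_j/\Omega,\Lambda_j]$, where $\Lambda_{j+1}\le\Lambda_j/(\Omega\omega)$. Here $\omega,\Omega\to\infty$ as slowly as we please. Let $c_j,z_j$ now denote the components in band $j$. Then $|c_{\le j}(x)|^2$ and $|z_{\le j}(x)|^2$ are constant up to $o(1)$ in measure, uniformly in $j$.

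Work on one piece on which the given errors are $o(1)$. Lightness holds there with $n^{-6}$ in place of $n^{-8}$, and we take $\gamma\Omega\to0$. Deleted directions count as label error. The first $j$ bands have rank at most $N_j=\Omega/\Lambda_j$, and
$$N_j\Lambda_{j+1}\to0.\tag{2}$$

List the items $c_1,z_1,c_2,z_2,\dots$. Different items involve independent weights. A *cut* is a position in this list, and it is *full* if it follows some $z_j$. Its *time* is the energy before it. We use boundedly many cuts. So after discarding mass $o(1)$, the squared lengths between them converge uniformly.

At the current cut, let $p$ be the part of $Wx$ before it. We maintain a set $S$ of *live* points and an estimate $\hat p$ with
$$\|p-\hat p\|_S\le\rho=e^{-L}.$$
The number $L$ is a large constant that decreases at each step. We stop once the time exceeds $1-\epsilon$. Constants $C$ do not depend on $L$.

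*The start.* Let $t_*$ be the largest limiting time of cuts before which $z$ has energy $o(1)$. At such a cut $p$ is known up to $o(1)$, so we may start there with any $L$. If $t_*<1$, there are two possibilities.

(i) Such a cut is followed by a $z_j$ of nonvanishing energy. Start there, and let $t_0$ be the time after $z_j$.

(ii) Limiting times of full cuts decrease to $t_*$. Let $t_0>t_*$ be one of them, as close to $t_*$ as needed.

Steps before $t_0$ are *early* and the rest are *late*. At every late step, the energy of $z$ before the cut is bounded below.

Each $(1-t_*)$-regular point $\sigma_*$ has a radius $r$ such that its closed $r$-ball is regular at the start of each early step, and Lemma 10 below applies in case (ii). Finitely many of the balls of radius $r/16$ contain the starting value of $p(x)$ with probability $1-\epsilon$. (If $t_*=0$, take $\sigma_*=0$.) We run one sweep for each ball, starting with the points whose estimate lies in it.

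A point stays live as long as its estimate of $Wc_{\le j}$, at the start of each step, is within $r/8$ of $\sigma_*$ in early steps, and in a large fixed ball in late steps. By the maximal inequality, a fraction at most $\epsilon$ is lost in expectation. The live set differs by mass $o(1)$ from the set $S^\circ$ defined using the true values of $Wc$.

*Rounding.* Estimates of parts of $Wz$ are linear functions of those parts, rounded to a lattice at a cost $\rho$ in norm. Through band $j$ they therefore have $\exp(O(N_j))$ possible values.

The estimate of $Wc_{\le j}$ is a projection of the given field, with error $o(1)$. Round its $d\le kN_j$ orthonormal coordinates to a randomly shifted grid of mesh $\zeta/\sqrt d$, where $\zeta\to0$ more slowly than the error. The result differs from the rounded true value by an integer vector of squared length $o(d)$. This leaves $\exp(o(d))$ possibilities, which is $\exp(o(1/\Lambda_j))$ if $\Omega$ grows slowly.

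With (2), it follows that at any cut the estimates and $S$ lie in a list that depends only on earlier weights and is short enough for concentration in the later weights. *We may therefore treat them as fixed when averaging over later weights.*

The next lemma recovers a field from partial measurements of it.

**Lemma 9:** Let $z'$ be a sum of consecutive $z_j$ after the cut. Let $J_0$ be a bounded Lipschitz matrix function such that, at each point of $S^\circ$, the mean of $J_0(p)^TJ_0(p)$ given $W\Pi_V$ is at least $bI$. Put $J=1_SJ_0(\hat p)$. With probability $1-o(1)$ the learner can compute a linear operator $\mathcal X$, of norm at most $2/\sqrt b$, such that
$$\|\mathcal X(J\,Wz')-Wz'\|_S\le C\rho .$$

*Proof:* Condition on $W\Pi_V$, and first consider $J^\circ=1_{S^\circ}J_0(p)$. For band $j$, take the $d_j$ eigenfunctions of $1_{S^\circ}z_j$ with eigenvalue at least $n^{-2}$. Their projection kernel $P_j(x,x')$ is at most $n^2$ in absolute value and has mean square $d_j$.

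An entry of $J_0(p)^TJ_0(p)$, evaluated at $x$ and at $x'$, has covariance at most $C$ times the absolute inner product of the earlier parts of $z(x)$ and $z(x')$. By lightness this is at most $C\gamma$, except for a fraction $n^{-6}$ of pairs. Consider the quadratic form $\|J^\circ f\|^2$ on $\Re^k$-valued combinations $f$ of the eigenfunctions. The expected squared Frobenius norm of its deviation from its mean is the average of $P_j^2$ times these covariances, which is at most $C(\gamma d_j+n^{-2})$. Deleting an expected $O(\gamma d_j+n^{-2})$ dimensions thus ensures $\|J^\circ f\|^2\ge(b/4)\|f\|^2$.

Delete at most $2k\sum_{i<j}d_i$ further dimensions, so that band $j$ is orthogonal to the earlier bands under both $\|f\|^2$ and $\|J^\circ f\|^2$. The inequality then holds on the sum of the remaining spaces. By (1), the expected energy of $Wz'$ outside this sum is at most
$$C\sum_j\Lambda_j\Big(\gamma d_j+\sum_{i<j}d_i\Big)+o(1)=O(\gamma\Omega+1/\omega)+o(1)=o(1).$$
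A left inverse of $J^\circ$ on this sum has norm at most $2/\sqrt b$ and mean square error $o(1)$.

Since $\|J-J^\circ\|\le C\rho$, the same operator has mean square error $C\rho^2$ for $J$, over fresh Gaussian weights. The learner minimizes this mean square error subject to the norm bound, which is a convex program. Concentration transfers the bound to the actual weights. **Q.E.D.**

Fix a small constant $\kappa$. A step first passes the known item $c_j$, if it comes next. It then takes one of two forms.

**A thick step.** Suppose $z_j$ has energy $v>\kappa/L$. Let $t$ be the current time and $\psi=\psi_{1-t}$. Take a regular ball: the $r$-ball about $\sigma_*$ in early steps, and a dilate of a fixed regular ball in late steps. Partition the live points with $\hat p$ in this ball by a grid of mesh $\rho$. On the cell with center $\sigma$, let $P$ project on affine functions of $z_j$.

Let $\phi$ be a bounded Lipschitz function and $y$ the label. By concentration and (2), later items average out of $P(y\,\phi(Wz_j))$. Expand what remains in Hermite polynomials of $Wz_j$. A term of degree $a$ is a bounded linear image of $z_j^{\otimes a}$, times a bounded coefficient depending on $p(x)$. For $a\ge2$, (1) and lightness bound the energy of its projection by
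$$C\big(\mathrm{rank}(z_j)\,(\gamma^2\Lambda_j+n^{-6})\big)^{1/2}=o(1).$$
So only the constant and linear terms survive. Their coefficients are Lipschitz in $p$, and we may replace $p$ by $\sigma$ at a total cost $C\rho$.

Taking $\phi=1$ yields $u_0\cdot Wz_j$, with $u_0=\nabla\psi(\sigma)$. Taking $\phi$ to be $u_i\cdot Wz_j$, truncated at a high level, yields $u_{i+1}\cdot Wz_j$. By Gaussian integration by parts, $u_{i+1}$ is as close as we like to $\psi(\sigma)u_i+vH(\sigma)u_i$. By regularity $u_0,\dots,u_{k-1}$ is a basis with inverse of norm at most $Cv^{-k}$. So we recover $Wz_j$ on these cells with error $CL^k\rho$.

Apply Lemma 9 with $J_0=\chi I$, where $\chi$ is a cutoff equal to 1 within a quarter of the radius and to 0 beyond half of it. In early steps we may take $b=1/2$. In late steps $b$ is bounded below, since $Wc_{\le j}$ is bounded on $S^\circ$ and the earlier part of $Wz$ has variance bounded below. We obtain $Wz_j$ on $S$ with error $CL^k\rho$.

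**A thin step.** Otherwise take the longest run of items that has energy at most $\kappa/L$, ends at a full cut, and does not cross $t_0$. Let $c'$ and $z'$ be its two parts, and let $\hat c$ be the estimate of $Wc'$. Write $\|\cdot\|_L$ for the $L$th moment norm. Except with probability $2^{-L}$, both $\|Wc'\|_L$ and $\|Wz'\|_L$ are at most $C\sqrt\kappa$. Let $\mathcal C$ be the convex set of linear functions of $z'$ obeying this bound.

Given $w\in\mathcal C$, put $\hat s=\hat p+\hat c+w$ and $\Delta=\|Wz'-w\|_S+\rho$. We claim that there are a $J_0$ as in Lemma 9 and a computable field $R$, Lipschitz in the labels, whose mean over the weights after the run is
$$J(Wz'-w)+\nu_1+\nu_2,\qquad\|\nu_1\|\le\eta\Delta+C\rho,\quad\|\nu_2\|_1\le C\Delta^2,\quad\|\nu_2\|\le C\Delta,\tag{3}$$
where $\eta\le\sqrt b/8$.

In a late step ending at time $t'$, take $R=1_S(y-\psi_{1-t'}(\hat s))$ and $J_0=\nabla\psi_{1-t'}^T$. Since $K$ is not invariant in any direction, $b$ is bounded below by compactness. Apart from a field of norm $C\rho$, the remainder is at most
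$$C(|Wc'|+|Wz'|+|w|)\,|Wz'-w|.$$
By Hölder's inequality and interpolation its norm is at most $C\sqrt\kappa\,\Delta^{1-O(1/L)}$. As $\Delta\ge e^{-L}$, this is at most $C\sqrt\kappa\,\Delta$, which gives (3) for small $\kappa$.

In an early step take $J_0=\chi I$, with $b=1/2$. Let $R$ be $\chi(\hat p)$ times the field of Lemma 10, on the live points where $\hat s$ is within $r$ of $\sigma_*$, and 0 elsewhere. For small $\kappa$, the points with $|\hat c+w|>r/2$ have mass at most $\rho^4$, and they contribute $C\rho$ to $\nu_1$. This proves the claim.

Let $w'\in\mathcal C$ minimize $\|J(w'-w)-R\|$, and put $e=J(w'-Wz')$. Since $Wz'\in\mathcal C$,
$$\|e\|^2\le\langle e,\ R-J(Wz'-w)\rangle .$$
Concentration over a net in the space containing $e$ lets us replace $R$ by its mean, at a cost $o(1)$. In the norm dual to $\|\cdot\|_L$, the field $\nu_2$ has size at most $C\Delta^{2-2/L}\le C\Delta^2$. Therefore
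$$\|e\|^2\le\|e\|\,\|\nu_1\|+C\sqrt\kappa\,\Delta^2+o(1).$$
Apply $\mathcal X$ to $Jw'$, project on $\mathcal C$ in the norm $\|\cdot\|_S$, round, and project on $\mathcal C$ again. For small $\kappa$ the new error is at most $\Delta/2+C\rho$. After $O(L)$ repetitions from $w=0$, it is at most $C\rho$.

**Completing the sweep.** Each step multiplies $\rho$ by at most $CL^k$, so we lower $L$ by $C\log L$. Apart from one stop at $t_0$, any two consecutive steps advance the time by at least $\kappa/L$. While $L$ falls from $L_0$ to $L_1$, the time therefore advances by at least a constant multiple of
$$\int_{L_1}^{L_0}\frac{dL}{L\log L},$$
up to a bounded additive term. This diverges as $L_0\to\infty$. So for any $L_1$ we can choose $L_0$ such that the sweep passes time $1-\epsilon$ with $L\ge L_1$. The failure probabilities sum to $O(2^{-L_1})+o(1)$.

The finitely many sweeps give $Wx$ with error $O(\sqrt\epsilon)$ on expected mass $1-O(\epsilon)$. Least squares on these points gives a matrix $\hat W$ with the same error. The error of $g(\hat Wx)$ tends to 0 with $\epsilon$. This proves Proposition 4, given Lemma 10. **Q.E.D.**

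## §5: Starting the Sweep

In an early step $\nabla\psi$ is almost constant, so the labels directly measure only one direction of the error. We obtain the other directions from products of projections of the labels. The error at one point can affect such a product at other points, and we must cancel this effect to first order.

**Lemma 10:** In case (ii), for each $(1-t_*)$-regular $\sigma_*$ and $\eta>0$ there are $r>0$ and $C$ such that the following holds when $t_0$ is close enough to $t_*$. Take a full cut with limiting time in $[t_*,t_0]$, and let $s$ be the part of $Wx$ before it. Fix $\rho>0$, a set $S$, and a field $\hat s$ within $r$ of $\sigma_*$ on $S$. The learner can compute a field on $S$, Lipschitz in the labels, whose mean over later weights is $s-\hat s+\nu_1+\nu_2$. The bounds in (3) hold with $\Delta=\|s-\hat s\|_S+\rho$, for all large $n$, uniformly in $s$, $\hat s$ and $S$.

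*Proof:* We regard a function of $x$ and the later weights as a field with values in $L^2$ of those weights. Below, $\mathbb E$ averages over those weights, with $x$ fixed.

*Splitting at a cut.* Consider a full cut after band $j$. Call a field *coarse* if it can be approximated arbitrarily well by fields of rank $O(N_j)$. Call it *fine* if every sequence of projections of rank $O(N_j)$ sends it to $o(1)$. Equivalently, a fine field is within $o(1)$ of one with $\Lambda=o(1/N_j)$. Along a subsequence every field of bounded energy splits as $f=f^\flat+f^\sharp$, with $f^\flat$ coarse and $f^\sharp$ fine. To see this, project on its top $lN_j$ eigenfunctions, with $l\to\infty$ slowly.

Both classes are linear. Both are preserved by bounded functions of $x$ and by bounded linear maps of the values. Fine fields are also preserved by tensoring with a bounded field, since this multiplies $\Lambda$ by $O(1)$. Coarse and fine fields are asymptotically orthogonal. Multiplying one of them by a sign shows that
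$$\langle f^\flat(x),h^\sharp(x)\rangle\to0\quad\text{in }L^1.\tag{4}$$
So up to $o(1)$, the operation $\flat$ is linear and is a contraction *at each point $x$*.

*Circuits.* A *circuit* takes an input field $T$ and forms successively
$$m_i=h_i(T,m_1,\dots,m_{i-1})^\flat ,$$
with output $h_0(T,m)$. Each gate has its own cut, and each $h_i$ is a polynomial that is affine in $T$. To *correct* a circuit, append in reverse order the gates
$$\lambda_i=\Big(\partial_{m_i}\big[h_0+\textstyle\sum_{j>i}\lambda_jh_j\big]\Big)^\flat ,$$
where $\lambda_i$ uses the cut of $m_i$. Then output
$$B=h_0+\sum_i\lambda_i(h_i-m_i).$$
This is again a circuit, and $\mathbb EB=\mathbb Eh_0+o(1)$ by (4). The derivative $\partial_{\lambda_i}B$ is the input of gate $m_i$ minus its value. The derivative $\partial_{m_i}B$ is the input of gate $\lambda_i$ minus its value. Hence
$$\text{the derivative of }B\text{ in each gate value is fine at that gate's cut.}\tag{5}$$

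*Circuits for the functions $F_j$.* Choose full cuts at limiting times $\tau_1>\dots>\tau_k>t_0$. Take $\tau_1-t_*$ small, and each subsequent $\tau_j-t_*$ sufficiently small in terms of the previous ones. Let $s_j$ be the part of $Wx$ between $\tau_{j+1}$ and $\tau_j$, with variance $v_j$. Let $s'$ be the whole part between our cut and $\tau_1$. Put
$$T_\sigma=\psi_{1-\tau_1}(\sigma+s'),\qquad T^j_\sigma=\mathbb E[T_\sigma\mid s_1,\dots,s_j].$$
Write $\psi(\sigma)=T^0_\sigma$, which is close to $\psi_{1-t_*}(\sigma)$.

To bound circuits, use the norms $|f|_\theta=\sum_a\theta^a|f_a|$, $\theta\ge1$, where $f_a$ is the Hermite component of degree $a$ in the weights. Hypercontractivity states that the $q$th moment norm of $f_a$ is at most $(q-1)^{a/2}|f_a|$ [Janson, 1997]. So $|f|_{\sqrt q}$ bounds the $q$th moment norm, and $|fh|_\theta\le|f|_{C\theta}|h|_{C\theta}$. The operation $\flat$ contracts each component pointwise, after a change of size $o(1)$. The component of degree $a$ of $T_\sigma$ has size $O((C\sqrt{\tau_1-t_*})^a)$. Thus, if $\tau_1-t_*$ is small, all fields in a fixed circuit have bounded moments of any prescribed order, and Taylor's formula applies to them. The same holds after any fixed number of derivatives in $\sigma$.

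Let $B_0=T$. Let $B_j$ be the corrected form of the circuit with output $B_{j-1}G_j$, where $G_j$ is $T^\flat$ at cut $\tau_j$ minus $T^\flat$ at cut $\tau_{j+1}$. Let $\mathcal E_j(\sigma,x)=\mathbb EB_j$ on input $T^j_\sigma$. Derivatives of gate values in $\sigma$ are coarse, so (4) and (5) give
$$\nabla\mathcal E_j=\mathbb E[\partial_TB_j\,\nabla T^j_\sigma]+o(1).\tag{6}$$

By concentration and (2), the dependence of the input on weights after a cut is fine at that cut. Its constant term and its term linear in $s_j$ are coarse at $\tau_j$. So on input $T^j_\sigma$, the field $G_j$ depends only on the weights in $s_j$, has mean zero, and equals $\nabla\psi\cdot s_j+O(v_j)$, all up to $o(1)$. Also,
$$T^j_\sigma=T^{j-1}_\sigma+\nabla T^{j-1}_\sigma\cdot s_j+O(v_j).$$

Expand $B_{j-1}$ about its value on input $T^{j-1}_\sigma$, multiply by $G_j$, and take means. The constant term vanishes by independence. A first order term in a gate value pairs a coarse change with the tensor product of a fine derivative and $G_j$, so it vanishes by (4). The first order term in $T$ is given by (6). Hence
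$$\mathcal E_j=v_j\,\nabla\mathcal E_{j-1}\cdot\nabla\psi+O(v_j^{3/2})+o(1),$$
and likewise for derivatives in $\sigma$. By induction, $\nabla\mathcal E_j/(v_1\cdots v_j)$ is as close as we like to $\nabla F_j$. Replacing the input $T^j_\sigma$ by $T_\sigma$ changes (6) by $O(\sqrt{\tau_{j+1}-t_*})$, which is negligible even after this division, and preserves (5).

By regularity, a fixed linear combination of $B_0,\dots,B_{k-1}$ is therefore an $\Re^k$-valued circuit $B$ that satisfies (5) and
$$\big|\mathbb E[\partial_TB\,\nabla T_\sigma^T]-I\big|\le\eta/4+o(1)\tag{7}$$
for $\sigma$ within a small distance $r$ of $\sigma_*$.

*Truncation.* Wherever a gate value is used, truncate it smoothly at level $M$. The first and second derivatives of the gates are now at most $M^{O(1)}$, with exponent depending only on $k$. If the untruncated fields have $q$ bounded moments, truncation changes gate values and derivatives by $O(M^{O(1)-q/4})$ in $L^2$ at each point, up to $o(1)$. We prescribe $q$ large at the outset, and choose $M$ large after the $\tau_j$. Then (7) holds with $\eta/2$. Also (5) holds up to a pointwise error that remains as small as we like when multiplied by the Lipschitz constant of the whole circuit.

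*Running the circuit on the labels.* Partition $S$ by the value of $\hat s$, with mesh $\rho$. For each cell center $\sigma$, the learner simulates the truncated circuit on $T_\sigma$ with its own Gaussian weights. It implements $\flat$ by projecting on the top $lN_j$ eigenfunctions of the gate's input, for a large constant $l$. This gives the mean output at each $x$. It also gives a space for each gate that contains the gate's value to any desired fixed accuracy.

The learner then runs the circuit with the labels in place of $T$. In each cell it implements $\flat$ by projecting on the gate's space restricted to that cell. It returns the output minus the simulated mean output. This is Lipschitz in the labels.

The gates are affine in $T$, and the weights after $\tau_1$ average out of every projection, by concentration. So in computing the mean we may replace the label of $x$ by $T_{s(x)}$. This differs from $T_\sigma$ by at most $C|s(x)-\sigma|$. Each projection preserves the coarse part of its simulated input and removes the fine part. By induction on the gates, the actual gate values differ from the simulated ones by fields $e_i$ of norm at most $C\Delta$. Each $e_i$ is coarse, because there are boundedly many cells.

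Apply Taylor's formula to $B$ about the simulated values, and take means. By (7), the first order term in $T$ is $s-\hat s$, up to a field of norm $\eta\Delta/2+C\rho$. By (4) and (5), the first order terms in the $e_i$ give a field of norm at most $\eta\Delta/2$. Both statements hold apart from fields that are $o(1)$ in $L^1$ and at most $C\Delta$ in $L^2$. The Taylor remainder is at most $C\,\mathbb E\min(u,u^2)$, where $u=|s-\sigma|+\sum|e_i|$. This remainder and the exceptional fields make up $\nu_2$. **Q.E.D.**

## Appendix A: Splitting into Uniform Pieces

*Proof of Lemma 8:* Let $q\to\infty$ slowly. Put $\omega_1=q^{4q}$, $\omega=q^{5q}$ and $\Omega=\omega^q$. For each $f\in\{c,z\}$ and $1\le i\le q$, keep a number $d_{f,i}$, initially $\omega_1n$.

Suppose that, on the current set, a span $V'$ of top eigenvectors of $f$ has dimension at most $d_{f,i}/\omega_1$, and that $|\Pi_{V'}f|^2\ge i/q$ on a fraction at least $1/q$ of the points. Restrict to those points, record $V'$, and set $d_{f,i}=\dim V'$. This can happen at most $2q(1+\log n/\log\omega_1)$ times, so the final set has relative mass at least $1/n$. Make it a piece. Repeat on the remaining points until their mass is below $1/n$.

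On a piece, divide the eigenvalues into consecutive ranges of ratio $\omega$. Some residue class of ranges modulo $q+1$ carries energy at most $1/q$. Deleting it leaves the required bands.

Fix $f$ and $j$, and let $d\le\min(n,N_j)$ be the number of eigenvalues of $f$ that are at least $\Lambda_j/\Omega$. If $d\le d_{f,i}/\omega_1$, then $|f_{\le j}|^2<i/q$ outside mass $1/q$, because the procedure stopped. Otherwise a subspace of dimension less than $\omega_1d$ has been recorded for $(f,i)$. The later bands have energy at most $\omega_1N_j\Lambda_{j+1}=o(1)$ in that subspace. So $|f_{\le j}|^2\ge i/q-o(1)$ outside mass $o(1)$. Take the largest $i$ of the second kind, or 0 if there is none. Then $|f_{\le j}|^2=i/q+o(1)$ outside mass $o(1)$. **Q.E.D.**
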